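\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Olog}{\widetilde{O}}
\newcommand{\Adv}{\textsc{Advance}}
\newcommand{\sieve}{\texttt{Sieve}}
\newcommand{\sbatch}{\texttt{Sieve-Batch}}
\newcommand{\soffset}{\texttt{Sieve-Offset}}

\title{Order-Optimal Regret and Violation in Constrained Kernelized Bandits}
\author{Claude}
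\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many black-box optimization tasks require maximizing one unknown function while keeping several others below zero. In the kernelized model of this problem, the known bounds on regret and cumulative constraint violation are of order $\gamma_T\sqrt T$, where $\gamma_T$ is the maximum information gain. Without constraints, the order $\sqrt{\gamma_T T}$ is attainable. We close this gap with an algorithm whose regret and violation are both $\Olog(\sqrt{\gamma_T T})$. It needs no strictly feasible point, and errors in different rounds are not allowed to cancel. We then study how many batches of queries this guarantee requires. For Mat\'ern kernels the answer is polynomial in $T$, although $O(\log\log T)$ batches suffice without constraints. When the smoothness is at most $2$, or the dimension is $1$, we determine the minimax rate up to logarithmic factors for every number of batches $M\ge2$. If regret may cancel across rounds, $O(\log^3T)$ batches are enough.
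\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Tuning a controller or designing an experiment often means optimizing a quantity that is available only through noisy evaluations. The design must usually respect side conditions that are equally unknown~\cite{gardner}. Kernelized bandits model this situation by placing the unknown functions in a reproducing kernel Hilbert space (RKHS). The learner pays \emph{regret} when it queries a point that is worse than the best feasible one, and \emph{violation} when it queries an infeasible point.

Without constraints, the standard analysis of upper confidence bounds gives regret $\Olog(\gamma_T\sqrt T)$ after $T$ queries~\cite{srinivas,chowdhury}. Elimination methods improve this to $\Olog(\sqrt{\gamma_TT})$~\cite{valko,salgia,camilleri,li}, which matches the lower bounds for the usual kernels~\cite{scarlett}. With constraints, the known guarantees are of the first kind~\cite{zhouji,guo,xu}. The difference is polynomial in $T$ for a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, and $\gamma_T\sqrt T$ is not even sublinear when $2\nu\le d$. To our knowledge, it has remained open whether $\sqrt{\gamma_TT}$ can be attained under unknown constraints.

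Neither of the two approaches settles this question. Optimistic algorithms choose their queries from past observations, and confidence intervals for such designs are wider by a factor $\sqrt{\gamma_T}$. Elimination avoids that factor by discarding points of low value and exploring the rest without looking at the observations. Under constraints, a point of low value cannot be discarded, because all the better points may prove infeasible at a finer precision. It cannot be explored freely either, because each query to it may cost constant regret.

\paragraph{Objective and Contributions.}
We aim to be optimistic about feasibility while keeping the confidence intervals of a fixed design. Before seeing any data, we list the claims ``$z$ is feasible and has value at least $v$'' in order of decreasing $v$. The claims then go through tests of increasing precision. The observations at a given precision determine \emph{how far} the learner moves along the list, but not \emph{which} sequence of queries is made at that precision. We analyze three ways of scheduling these tests (see Table~\ref{tab}).
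\begin{description}
\item[\sieve] handles one claim at a time. Its regret and violation are $\Olog(\sqrt{\gamma_TT})$, with no cancellation between rounds. The number of constraints enters only through a logarithm.
\item[\sbatch] looks ahead in the list and limits the regret that this can cause. It attains the same rate with $\Olog((T/\gamma_T)^{1/4})$ batches, and gives a trade-off when fewer are available.
\item[\soffset] pays for looking ahead by replaying a nearly feasible point of high value. It uses $O(\log^3T)$ batches, but its regret bound relies on cancellation.
\end{description}
We also prove a lower bound for Mat\'ern kernels with any number of batches. It shows that the rate of \sieve{} is optimal, and that the whole trade-off of \sbatch{} is optimal when $\nu\le2$. It also shows that no algorithm with the batch count of \soffset{} can match its rate without cancellation.

\begin{table}[h]
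\centering\small
\begin{tabular}{|c||c|c|c|}
\hline
Algorithm & Type of regret & Bound on regret and on $\Vio_+$ & Batches\\ \hline\hline
CONFIG~\cite{xu} & $\Reg_+$ & $\Olog(\gamma_T\sqrt T)$ & $T$\\ \hline
\sieve & $\Reg_+$ & $\Olog(\sqrt{\gamma_TT})$ & $\Olog(\gamma_T)$\\ \hline
\sbatch & $\Reg_+$ & $\Olog\big(\sqrt{\gamma_TT}+(\gamma_TT^2/M^2)^{1/3}\big)$ & $O(M\log T)$\\ \hline
\soffset & $\Reg$ & $\Olog(\sqrt{\gamma_TT})$ & $O(\log^3T)$\\ \hline
\end{tabular}
\caption{Upper bounds, with the notation of Section~\ref{sec:prelim}. As in the unconstrained case, our bounds contain the logarithm of the size of a net of the domain.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest work is that of Xu et al.~\cite{xu}. Their algorithm CONFIG is optimistic about both the objective and the constraints, and obtains $\Olog(\gamma_T\sqrt T)$ for the criteria we use. Guo et al.~\cite{guo} reach this rate with a rectified penalty. Zhou and Ji~\cite{zhouji} reach it with a primal-dual method, for constraints that hold on average and under Slater's condition. Safe optimization~\cite{sui} forbids all violations, but starts from a known safe point and competes only with the region reachable from it.

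The distinction between regret with and without cancellation follows Efroni et al.~\cite{efroni}, who study constrained MDPs. Like them, we relax the estimated constraints so that the optimum is never excluded. Guarantees without cancellation are also known for multi-armed and linear bandits~\cite{chen,gangrade}, and recently for linear constrained MDPs without strict feasibility~\cite{zhou26}.

Whether confidence intervals for adaptive designs can be narrowed was asked in~\cite{vakiliopen}, and answered negatively in a continuous-time model~\cite{lattimore}. Retuning the regularizer improves the regret of optimism without reaching the optimal rate~\cite{whitehouse}. For Mat\'ern and H\"older classes one can also fit local models on a partition of the domain~\cite{janz,liu}. This may offer another route to the fully sequential Mat\'ern rate, but it does not cover general kernels.

Several of our ingredients are borrowed. Keeping a separate data set for each precision is due to Auer~\cite{auer}, and was applied to kernels in~\cite{valko}. Thresholds on the objective are used in~\cite{salgia}. Hanneke et al.~\cite{hanneke} sweep such a threshold from the optimistic end in a constrained distribution learning problem. We count batches through the growth of a determinant, as in~\cite{abbasi,calandriello}. Our lower bound uses bump functions, as in~\cite{scarlett}. What is new is the use of a fixed order to keep the design independent of the noise, together with the batch schedules and the batch lower bound. The latter contrasts with the unconstrained case, where $O(\log\log T)$ batches suffice~\cite{gao,li}.

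\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $[a]_+=\max\{a,0\}$ and $a\vee b=\max\{a,b\}$. The horizon is $T\ge2$ and the failure probability is $\delta\in(0,1)$.

\subsection{Constrained Kernelized Bandits}

Let $k$ be a positive semidefinite kernel on a set $\X$ with $k(x,x)\le1$. Let $\|\cdot\|$ be the norm of its RKHS and $\phi(x)=k(x,\cdot)$ its feature map. The objective $f$ and the constraints $g_1,\dots,g_m$ are unknown, and we put $g=\max_ig_i$.

\begin{assumption}[Regularity]\label{as:reg}
The functions $f,g_1,\dots,g_m$ have norm at most $1$. A query at $x$ returns a fresh draw from a law $P_x$ on $\mathbb R^{m+1}$ with mean $(f(x),g_1(x),\dots,g_m(x))$. Each centered coordinate is $R$-sub-Gaussian, with $R$ known.
\end{assumption}

Any other norm bound reduces to this one by rescaling. All the functions take values in $[-1,1]$.

\begin{assumption}[Feasibility]\label{as:feas}
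The problem $\max\{f(x):g(x)\le0\}$ has a solution $x^\star$. We write $f^\star=f(x^\star)$.
\end{assumption}

The feasible set may be a single point, and the learner is not given any feasible point.

\begin{assumption}[Net]\label{as:net}
The learner is given a finite $(1/T)$-net $Z\subseteq\X$: for every $x\in\X$ there is $z\in Z$ with $\|\phi(x)-\phi(z)\|\le1/T$.
\end{assumption}

For finite $\X$ we take $Z=\X$. If $\X=[0,1]^d$ and $\phi$ is H\"older continuous, as for the Mat\'ern and squared exponential kernels, a grid gives $\log|Z|=O(\log T)$ for fixed $d$.

\subsection{The Learning Problem}

The learner makes queries $x_1,\dots,x_T$. We measure
\[
\Reg_+(T)=\sum_{t=1}^T[f^\star-f(x_t)]_+,\qquad
\Vio_+(T)=\sum_{t=1}^T[g(x_t)]_+,\qquad
\Reg(T)=\sum_{t=1}^T\big(f^\star-f(x_t)\big).
\]
We combine the first two through the loss $\ell(x)=\max\{f^\star-f(x),\,g(x),\,0\}\le2$. Its sum $\Loss(T)=\sum_t\ell(x_t)$ satisfies
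\[
\Reg_+(T)\vee\Vio_+(T)\ \le\ \Loss(T)\ \le\ \Reg_+(T)+\Vio_+(T).
\]

\begin{remark}
An infeasible point can have value above $f^\star$. Querying it lowers $\Reg$ and leaves $\Reg_+$ unchanged. This is the cancellation that $\Reg_+$ excludes.
\end{remark}

A \emph{batch} is a sequence of queries chosen from the observations of earlier batches and then executed in full. Its length may also be chosen adaptively. A learner with $T$ batches is fully sequential.

\subsection{Kernel Regression}

Let $y$ be the vector of observations of a function $h\in\{f,g_1,\dots,g_m\}$ at points $u_1,\dots,u_n$. Let $\K$ be the Gram matrix of these points and $\mathbf k(z)=(k(u_i,z))_{i\le n}$. The ridge estimate and its width are given by
\[
\widehat h(z)=\mathbf k(z)^\top(I+\K)^{-1}y,\qquad
\sigma^2(z)=k(z,z)-\mathbf k(z)^\top(I+\K)^{-1}\mathbf k(z).
\]
The width depends only on the query points. The maximum information gain is
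\[
\gamma_n=\max_{u_1,\dots,u_n\in Z}\tfrac12\log\det(I+\K),\qquad\gamma_0=0.
\]
This is at most the usual quantity, in which the points range over $\X$.

\subsection{Notations and Definitions}

We set
\[
\beta=1+R\sqrt{2\log\frac{6(m+1)|Z|T^2}{\delta}},\qquad
\Gamma=\beta^2(1\vee\gamma_T),\qquad
N(\eta)=\max\Big\{n\ge0:\ n\le\frac{16\beta^2\gamma_n}{\eta^2}\Big\}.
\]
The integer $N(\eta)$ is finite because $\gamma_n\le\frac12|Z|\log(1+n)$. Each algorithm has one integer parameter $L\ge1$ with $2^L\le T$. We write $\eps_l=2^{-l}$ and $\eps=\eps_L$. The notation $\Olog$ treats $R$ as a constant and hides powers of $\log(m|Z|T/\delta)$.

\section{A Sieve for Constrained Kernelized Bandits}\label{sec:sieve}

\paragraph{Claims.}
A \emph{claim} is a pair $(v,z)$ with $v\in\{1,1-\eps,1-2\eps,\dots,-1\}$ and $z\in Z$. We list all claims as $(v_1,z_1),\dots,(v_J,z_J)$ with $v_1\ge\dots\ge v_J$, breaking ties in a fixed way. Thus $J\le3T|Z|$. We identify a claim with its index. The \emph{defect} of claim $j$ is
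\[
D_j=\max\{v_j-f(z_j),\,g(z_j)\}\le2.
\]
Directly from the definitions,
\begin{equation}\label{eq:loss}
\ell(z_j)\le[D_j]_++[f^\star-v_j]_+ .
\end{equation}

\paragraph{The complete run.}
We first describe an idealized process that ignores the horizon. It has $L$ levels, each with its own data set, initially empty. Let $\C_1=[J]$. Level $l$ goes through the claims $j\in\C_l$ in increasing order and does the following for each.
\begin{enumerate}
\item If $\beta\sigma(z_j)>\eps_l$ for the current data of level $l$, it queries $z_j$ the least number of times that makes $\beta\sigma(z_j)\le\eps_l/2$. It adds these observations to its data. We call these queries a \emph{block}, and say that they \emph{belong} to claim $j$.
\item From its current data, it computes $\widehat D_{l,j}=\max\{v_j-\widehat f(z_j),\ \max_i\widehat g_i(z_j)\}$. The claim \emph{passes} if $\widehat D_{l,j}\le3\eps_l$.
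\end{enumerate}
The claims that pass form $\C_{l+1}$. Step 1 never looks at an observation of level $l$, which gives the central property of the construction:
\begin{equation}\tag{P}\label{eq:P}
\text{the level-$l$ queries that belong to claims in $[b]$ are determined by $\C_l\cap[b]$.}
\end{equation}

\paragraph{Schedules.}
Our algorithms execute only part of the complete run, through a single operation. The call $\Adv(l,b)$ makes, in one batch, all level-$l$ queries that belong to claims in $[b]$ and have not yet been made. It then evaluates the level-$l$ tests of the claims in $\C_l\cap[b]$. As in the complete run, the test of claim $j$ uses only the queries that belong to claims in $[j]$.

By \eqref{eq:P}, this call can be carried out once all lower levels have been advanced to $b$, and it reveals $\C_{l+1}\cap[b]$. Empty batches are not counted. To \emph{commit} to a point is to query it in all remaining rounds, in one batch. Every algorithm stops after $T$ queries, shortening its last batch if needed. If it finds that every claim fails, it commits to an arbitrary point.

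\begin{algorithm}[h]
\caption{\sieve}
\begin{algorithmic}
\FOR{$b=1,\dots,J$}
\STATE Call $\Adv(l,b)$ for $l=1,\dots,L$
\STATE If $b\in\C_{L+1}$, commit to $z_b$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In words, \sieve{} tests the current claim at finer and finer precision, and moves to the next claim at the first failure.

\begin{theorem}[Bounds for \sieve]\label{thm:sieve}
With probability at least $1-\delta$,
\[
\Loss(T)\le96\,\beta\sqrt{\gamma_TT}+4\eps T .
\]
The number of batches never exceeds $1+2L\,\gamma_{\min\{T,N(\eps)\}}$. In particular, $L=\lceil\frac12\log_2T\rceil$ gives
\[
\Reg_+(T)\vee\Vio_+(T)=O\Big((1+R)\sqrt{(1\vee\gamma_T)\,T\log(m|Z|T/\delta)}\Big).
\]
\end{theorem}

This choice of $L$ requires no knowledge of $\gamma_T$. The running time is polynomial in $|Z|$, $m$ and $T$. For the linear kernel on finitely many points of the unit ball of $\mathbb R^d$, the bound is $\Olog(\sqrt{dT})$, compared with $\Olog(d\sqrt T)$ for CONFIG.

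The theorem also covers the benchmark of~\cite{zhouji}, where the constraints need only hold in expectation. For a finitely supported distribution $\pi$ on $\X$, write $h(\pi)=\E_{x\sim\pi}h(x)$.

\begin{corollary}[Randomized benchmark]\label{cor:mix}
In place of Assumption~\ref{as:feas}, suppose that $\pi^\star$ maximizes $f(\pi)$ subject to $g_i(\pi)\le0$ for all $i$. Let $Z$ be a $1/(2T)$-net. There is an algorithm that queries $x_t\sim\pi_t$ and, with probability at least $1-\delta$, satisfies
\[
\sum_{t=1}^T\max\big\{f(\pi^\star)-f(\pi_t),\ \max_ig_i(\pi_t),\ 0\big\}=\Olog\big(\sqrt{m(1\vee\gamma_T)T}\big).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:sieve}.

\section{Batched Approaches}\label{sec:batch}

On the event of Theorem~\ref{thm:sieve}, \sieve{} never queries for a claim with $v_j<f^\star$. A learner with fewer batches has to test claims before it knows that all earlier ones have failed. It may then run past $f^\star$ and pay the second term of \eqref{eq:loss}. We give two ways of controlling this cost. The proofs are in Appendix~\ref{app:batch}.

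\subsection{Limiting the Lookahead}

Let $n_l[a,b]$ be the number of level-$l$ queries of the complete run that belong to claims $a,\dots,b$. Suppose that every claim before $a$ has failed, so that $f^\star\le v_a$ if the tests are accurate. Advancing level $l$ to $b$ then adds at most $(v_a-v_b)\,n_l[a,b]$ through the second term of \eqref{eq:loss}. \sbatch{} moves as far as a fixed allowance for this product permits. By \eqref{eq:P}, the product is known before the batch is executed.

\begin{algorithm}[h]
\caption{\sbatch}
\begin{algorithmic}
\STATE $a\leftarrow1$
\WHILE{$a\le J$}
\STATE $b_0\leftarrow J$
\FOR{$l=1,\dots,L$}
\STATE Let $b_l$ be the largest $b\in\{a,\dots,b_{l-1}\}$ with $(v_a-v_b)\,n_l[a,b]\le2^{l-L}\eps T$
\STATE Call $\Adv(l,b_l)$
\ENDFOR
\STATE If $\C_{L+1}\cap[b_L]\neq\emptyset$, commit to $z_j$ with $j=\min\C_{L+1}$; otherwise $a\leftarrow b_L+1$
\ENDWHILE
\end{algorithmic}
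\end{algorithm}

\begin{theorem}[Bounds for \sbatch]\label{thm:batch}
With probability at least $1-\delta$,
\[
\Loss(T)\le96\,\beta\sqrt{\gamma_TT}+6\eps T .
\]
The number of batches never exceeds $1+L+7L\sqrt{N(\eps)/(\eps T)}$. Consequently, for every $M\ge1$, the bound
\[
\Loss(T)=O\Big(\sqrt{\Gamma T}+(\Gamma T^2/M^2)^{1/3}\Big)
\]
is attainable with probability at least $1-\delta$ using $O(M\log T)$ batches.
\end{theorem}

The first term dominates as soon as $M\ge(T/\Gamma)^{1/4}$.

\subsection{Offsetting the Lookahead}

If regret may cancel, a query below $f^\star$ can be balanced by a query above it. \soffset{} keeps the first claim that has survived the levels completed so far, and searches below it in windows of doubling width. Each failed window shows that the kept claim is far enough above $f^\star$ to pay for the next window.

\begin{algorithm}[h]
\caption{\soffset}
\begin{algorithmic}
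\STATE $a\leftarrow1$
\FOR{$l=1,\dots,L$}
\FOR{$\rho=0,\eps,2\eps,4\eps,\dots,2$}
\STATE Let $b$ be the last index with $v_b\ge v_a-\rho$
\STATE Call $\Adv(l',b)$ for $l'=1,\dots,l$, inserting before each query an extra query at $z_a$ whose observation is discarded
\STATE If $\C_{l+1}\cap[b]\ne\emptyset$, set $a\leftarrow\min\C_{l+1}$ and leave the inner loop
\ENDFOR
\ENDFOR
\STATE Commit to $z_a$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounds for \soffset]\label{thm:offset}
With probability at least $1-\delta$,
\[
\Reg(T)\vee\Vio_+(T)\le192\,\beta\sqrt{\gamma_TT}+4\eps T+2 .
\]
The number of batches never exceeds $1+L^2(L+3)$.
\end{theorem}

\section{Minimax Rates for Mat\'ern Kernels}\label{sec:lower}

Let $\X=[0,1]^d$, and let $k$ be a Mat\'ern kernel of smoothness $\nu>0$. Take $m=1$ and independent standard Gaussian noise. Constants may now depend on $\nu$, $d$ and the length scale. Let $\mathcal L(T,M)$ be the infimum, over learners with at most $M$ batches, of the worst-case value of $\E\,\Loss(T)$ under Assumptions~\ref{as:reg} and~\ref{as:feas}. Put
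\[
e_0=T^{-\frac{\nu}{2\nu+d}},\qquad e_1=(M^2T)^{-\frac{\nu}{3\nu+d}} .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is $c>0$ such that, for all $1\le M\le T$,
\[
\mathcal L(T,M)\ge c\,T\big(e_0+\min\{e_1,M^{-\nu}\}\big).
\]
This holds even if the learner knows $f$ and knows a point that is feasible by a constant margin.
\end{theorem}

\begin{corollary}[Minimax rate]\label{cor:matern}
For $2\le M\le T$ we have $\mathcal L(T,M)=\Olog\big(T(e_0+\min\{e_1,M^{-\nu/d}\})\big)$. Hence the following hold up to logarithmic factors.
\begin{enumerate}
\item For all $\nu$ and $d$, the fully sequential minimax loss is $T^{\frac{\nu+d}{2\nu+d}}$.
\item For all $\nu$ and $d$, the minimax loss with $2\le M\le(\log T)^{O(1)}$ batches is $T^{\frac{2\nu+d}{3\nu+d}}$.
\item If $\nu\le2$ or $d=1$, Theorem~\ref{thm:lower} is tight for every $M\ge2$. For $\nu\le2$ the minimax loss is
\[
T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{2\nu+d}{3\nu+d}}M^{-\frac{2\nu}{3\nu+d}} .
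\]
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. Up to logarithmic factors, the sequential rate therefore requires $T^{\min\{\nu/2,1\}/(2\nu+d)}$ batches, and that many suffice when $\nu\le2$ or $d=1$.

\begin{remark}
With $O(\log^3T)$ batches, \soffset{} keeps $\Reg$ and $\Vio_+$ at the rate of item~1. By item~2, replacing $\Reg$ with $\Reg_+$ under the same batch budget costs every learner a polynomial factor in $T$.
\end{remark}

\section{Conclusions and Summary}

Kernelized bandits with unknown constraints admit the $\Olog(\sqrt{\gamma_TT})$ guarantee of the unconstrained problem, without strict feasibility and without cancellation. The constraints do raise the amount of adaptivity required. For Mat\'ern kernels, the number of batches grows from doubly logarithmic to polynomial, unless regret is allowed to cancel.

Three questions remain open. First, when $\nu>2$ and $d\ge2$, our bounds differ for a range of polynomially large $M$. Second, the algorithms enumerate a net, whose size is exponential in $d$. Third, the analysis uses one list of claims for the whole run, so it does not cover action sets that change from round to round.

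\begin{thebibliography}{99}\small
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{calandriello} D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. ICML, 2022.
\bibitem{camilleri} R. Camilleri, K. Jamieson, and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. ICML, 2021.
\bibitem{chen} T. Chen, A. Gangrade, and V. Saligrama. Strategies for safe multi-armed bandits with logarithmic regret and risk. ICML, 2022.
\bibitem{chowdhury} S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
\bibitem{efroni} Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
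\bibitem{gangrade} A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. COLT, 2024.
\bibitem{gao} Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
\bibitem{gardner} J. Gardner, M. Kusner, Z. Xu, K. Weinberger, and J. Cunningham. Bayesian optimization with inequality constraints. ICML, 2014.
\bibitem{guo} H. Guo, Q. Zhu, and X. Liu. Rectified pessimistic-optimistic learning for stochastic continuum-armed bandit with constraints. L4DC, 2023.
\bibitem{hanneke} S. Hanneke, A. Kalai, G. Kamath, and C. Tzamos. Actively avoiding nonsense in generative models. COLT, 2018.
\bibitem{janz} D. Janz, D. Burt, and J. Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. AISTATS, 2020.
\bibitem{lattimore} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
\bibitem{li} Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
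\bibitem{liu} Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to H\"older space. AISTATS, 2021.
\bibitem{salgia} S. Salgia, S. Vakili, and Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. NeurIPS, 2021.
\bibitem{scarlett} J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick, and A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.
\bibitem{vakilisimple} S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. NeurIPS, 2021.
\bibitem{vakiligain} S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
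\bibitem{vakiliopen} S. Vakili, J. Scarlett, and T. Javidi. Open problem: tight online confidence intervals for RKHS elements. COLT, 2021.
\bibitem{valko} M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{whitehouse} J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
\bibitem{xu} W. Xu, Y. Jiang, B. Svetozarevic, and C. Jones. Constrained efficient global optimization of expensive black-box functions. ICML, 2023.
\bibitem{zhouji} X. Zhou and B. Ji. On kernelized multi-armed bandits with constraints. NeurIPS, 2022.
\bibitem{zhou26} Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
\end{thebibliography}

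\appendix

\section{Analysis of the Sieve}\label{app:sieve}

We place the algorithms and the complete run on one probability space. For each level $l$ and each $z\in Z$, draw an infinite sequence of samples from $P_z$, all independent. The $r$-th query that level $l$ makes at $z$ receives the $r$-th sample of this sequence. Queries whose observations are unused receive separate independent samples.

Every query thus receives a fresh draw, so the law of the interaction is unchanged. The complete run is a function of these sequences. By the definition of $\Adv$, each algorithm executes at every level an initial segment of the queries and tests of the complete run, with the same outcomes.

\subsection{Failure Events}

For the complete run, define
\[
F_l=\big\{\exists j\in\C_l:\ |\widehat D_{l,j}-D_j|>\eps_l\big\}.
\]
The \emph{good event} is the complement of $\bigcup_{l\le L}F_l$.

\begin{lemma}[Good event]\label{lem:good}
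The good event has probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $l$ and condition on the samples of levels $1,\dots,l-1$. These determine $\C_l$. By \eqref{eq:P}, they therefore determine the query points used in each test of level $l$. The samples of level $l$ are independent of them, so each test uses a fixed design with independent noise.

At the test of claim $j$ we have $\beta\sigma(z_j)\le\eps_l$. By Lemma~\ref{lem:fixed}, each of the $m+1$ estimates in this test has error above $\eps_l$ with conditional probability at most $\delta/(3(m+1)|Z|T^2)$. If none does, then $|\widehat D_{l,j}-D_j|\le\eps_l$. A union bound over the $m+1$ functions, the $J\le3T|Z|$ claims and the $L\le T$ levels concludes the proof.
\end{proof}

\subsection{Optimism}

\begin{lemma}[Optimism]\label{lem:opt}
On the good event:
\begin{enumerate}
\item[(i)] there is $j^\star\in\C_{L+1}$ with $v_{j^\star}\ge f^\star$;
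\item[(ii)] $D_j\le8\eps_l$ for all $l\in[L+1]$ and $j\in\C_l$;
\item[(iii)] the claim $j=\min\C_{L+1}$ satisfies $\ell(z_j)\le4\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j^\star$ be the claim formed by the smallest threshold $v\ge f^\star$ and a point $z\in Z$ with $\|\phi(z)-\phi(x^\star)\|\le1/T$. Each of the $m+1$ functions changes by at most $1/T\le\eps$ between $x^\star$ and $z$. Hence $D_{j^\star}\le2\eps$. Whenever this claim reaches level $l$, we have $\widehat D_{l,j^\star}\le2\eps+\eps_l\le3\eps_l$, so it passes.

(ii) For $l=1$, use $D_j\le2$. For $l>1$, the claim passed level $l-1$, so $D_j\le4\eps_{l-1}=8\eps_l$.

(iii) Since $j\le j^\star$, we have $v_j\ge f^\star$. Apply \eqref{eq:loss} and (ii) with $l=L+1$.
\end{proof}

\subsection{Counting Queries}

The next lemma holds for every outcome of the samples.

\begin{lemma}[Query counts]\label{lem:count}
\leavevmode
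\begin{enumerate}
\item[(i)] If level $l$ of the complete run makes at least $n$ queries, then $n\le16\beta^2\gamma_n/\eps_l^2$. In particular, it makes at most $N(\eps_l)$ queries.
\item[(ii)] $N(\eps_l)\le4^{l-L}N(\eps)$ for $l\le L$.
\item[(iii)] If an algorithm executes $n_l$ queries of level $l$, and $\sum_ln_l\le T$, then $\sum_l\eps_ln_l\le12\beta\sqrt{\gamma_TT}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s_r\in[0,1]$ be the width at the $r$-th query point of level $l$, just before that query. Blocks have minimal length, so $s_r>\eps_l/(2\beta)$. Lemma~\ref{lem:det} and the inequality $\log(1+u)\ge u/2$ on $[0,1]$ give
\[
2\gamma_n\ge\sum_{r=1}^n\log(1+s_r^2)\ge\frac{n\eps_l^2}{8\beta^2}.
\]

(ii) If $n\le16\beta^2\gamma_n/(2\eta)^2$, then $4n\le16\beta^2\gamma_{4n}/\eta^2$, because $\gamma_n$ is nondecreasing. Hence $4N(2\eta)\le N(\eta)$. Iterate this inequality.

(iii) By (i), $n_l\le16\beta^2\gamma_T/\eps_l^2$. For any $\eta>0$,
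\[
\sum_l\eps_ln_l\le\eta T+\sum_{l:\,\eps_l>\eta}\frac{16\beta^2\gamma_T}{\eps_l}\le\eta T+\frac{32\beta^2\gamma_T}{\eta}.
\]
The infimum over $\eta$ is $2\sqrt{32}\,\beta\sqrt{\gamma_TT}\le12\beta\sqrt{\gamma_TT}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sieve}}

\begin{proof}
Work on the good event. By Lemma~\ref{lem:opt}(i), \sieve{} never goes beyond claim $j^\star$. Every claim it tests therefore has $v_j\ge f^\star$. By \eqref{eq:loss} and Lemma~\ref{lem:opt}(ii), a query of level $l$ has loss at most $8\eps_l$. If the algorithm commits, it does so to the claim $\min\C_{L+1}$. Lemmas~\ref{lem:opt}(iii) and~\ref{lem:count}(iii) now give
\[
\Loss(T)\le8\sum_l\eps_ln_l+4\eps T\le96\beta\sqrt{\gamma_TT}+4\eps T .
\]

Every batch except the last is one complete block. A block more than halves the width at its query point. By Lemma~\ref{lem:det}, it multiplies $\det(I+\K)$ for its level by more than $4$. Level $l$ therefore completes at most $2\gamma_{n_l}/\log4\le2\gamma_{n_l}$ blocks. Finally, $n_l\le\min\{T,N(\eps)\}$ by Lemma~\ref{lem:count}.
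\end{proof}

\subsection{Proof of Corollary~\ref{cor:mix}}

\begin{proof}
Let $\X'$ be the set of distributions on $\X$ with at most $m+2$ atoms, with feature map $\phi(\pi)=\E_{x\sim\pi}\phi(x)$. By Carath\'eodory's theorem in $\mathbb R^{m+1}$, we may assume $\pi^\star\in\X'$. Since $h(\pi)=\langle h,\phi(\pi)\rangle$, the norm bounds carry over to $\X'$. To query $\pi$, draw $x\sim\pi$ and query $x$. By Hoeffding's lemma, the resulting noise is $\sqrt{R^2+1}$-sub-Gaussian.

Let $Z'\subseteq\X'$ consist of the distributions with atoms in $Z$ and weights that are multiples of $1/(2(m+2)T)$. This is a $(1/T)$-net of $\X'$, and $\log|Z'|=O(m\log(m|Z|T))$.

By Lemma~\ref{lem:det}, $\det(I+\K)$ is a convex quadratic function of each feature vector when the others are fixed. We can therefore replace each distribution in turn by one of its atoms without lowering the determinant. Hence the information gain of $Z'$ is at most that of $Z$. Apply Theorem~\ref{thm:sieve} on $\X'$.
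\end{proof}

\section{Analysis of the Batched Approaches}\label{app:batch}

Both algorithms execute parts of the same complete run, so Lemmas~\ref{lem:good}--\ref{lem:count} apply to them.

\subsection{Proof of Theorem~\ref{thm:batch}}

\begin{proof}
Call one pass of the while loop a \emph{phase}. Each $b_l$ is well defined, because $b=a$ satisfies the required inequality.

\emph{Loss.} Work on the good event. At the start of a phase, no claim before $a$ lies in $\C_{L+1}$. Hence $a\le j^\star$ and $v_a\ge f^\star$.

Fix a level $l$, and consider a phase in which $b_l$ takes its largest value. Let $a$ be the start of that phase. Every executed query of level $l$ belongs to a claim $j\le b_l$. If $v_j<f^\star$, then also $j>a$ and $f^\star-v_j\le v_a-v_{b_l}$. The sum of $[f^\star-v_j]_+$ over all executed queries of level $l$ is thus at most
\[
(v_a-v_{b_l})\,n_l[a,b_l]\le2^{l-L}\eps T .
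\]
Summing over the levels gives at most $2\eps T$. By \eqref{eq:loss} and Lemmas~\ref{lem:opt} and~\ref{lem:count}(iii),
\[
\Loss(T)\le8\sum_l\eps_ln_l+2\eps T+4\eps T\le96\beta\sqrt{\gamma_TT}+6\eps T .
\]

\emph{Batches.} Consider a phase that starts at $a$ and is followed by another, which starts at $a'=b_L+1$. Since $b_L<J=b_0$, there is a last level $l$ with $b_l<b_{l-1}$, and this level has $b_l=b_L$. We charge the phase to level $l$. The maximality of $b_l$ gives
\[
(v_a-v_{a'})\,n_l[a,a']>2^{l-L}\eps T .
\]
Let $p_l$ be the number of phases charged to level $l$. Over these phases, the differences $v_a-v_{a'}$ sum to at most $2$. Each claim lies in at most two of the intervals $[a,a']$, so the counts $n_l[a,a']$ sum to at most $2N(\eps_l)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:count}(ii) yield
\[
p_l\sqrt{2^{l-L}\eps T}\le\sqrt{4N(\eps_l)},
\qquad\text{hence}\qquad
p_l\le2\cdot2^{(l-L)/2}\sqrt{\frac{N(\eps)}{\eps T}} .
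\]
There are thus at most $1+7\sqrt{N(\eps)/(\eps T)}$ phases. Each has at most $L$ batches, and committing adds one more.

\emph{Choice of $L$.} Let $\eta=\max\{6\sqrt{\Gamma/T},\,(\Gamma/(TM^2))^{1/3}\}$. If $\eta>1/2$, the trivial bound $\Loss(T)\le2T$ suffices, and it holds with a single batch. Otherwise, choose $L$ with $\eta\le\eps<2\eta$. Then $L\ge1$ and $2^L\le T$.

For $n>T$, subadditivity gives $\gamma_n\le2n\gamma_T/T$, and so $16\beta^2\gamma_n/\eps^2\le32n/36<n$. Hence $N(\eps)\le T$, which implies $N(\eps)\le16\Gamma/\eps^2$. It follows that $\sqrt{N(\eps)/(\eps T)}\le4M$. The two bounds proved above now give the last statement of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offset}}

\begin{proof}
There are $L$ values of $l$ and $L+3$ values of $\rho$, and each pair uses at most $L$ batches. Committing adds one batch. This proves the batch bound.

Now work on the good event. The window with $\rho=2$ contains every claim, so each inner loop finds a claim in $\C_{l+1}$. By induction, $a=\min\C_l\le j^\star$ while the queries of iteration $l$ are made. We claim that, when the window of width $\rho$ is processed,
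\begin{equation}\label{eq:window}
f^\star\le v_{j^\star}\le v_a-\rho/2 .
\end{equation}
For $\rho=0$, this follows from $a\le j^\star$. For $\rho>0$, the preceding window did not contain $j^\star$, since $j^\star\in\C_{l+1}$. If $\rho\ge2\eps$, that window had width $\rho/2$, which gives \eqref{eq:window}. If $\rho=\eps$, it gives $v_{j^\star}<v_a$, and then $v_{j^\star}\le v_a-\eps$ because thresholds lie on a grid.

Consider a query of level $l'\le l$ made in this window, and let $j$ be the claim to which it belongs. Both $a$ and $j$ lie in $\C_{l'}$, so $D_a$ and $D_j$ are at most $8\eps_{l'}$. This query and the extra query at $z_a$ thus have total violation at most $16\eps_{l'}$. By $v_j\ge v_a-\rho$ and \eqref{eq:window}, their total regret is at most
\[
(f^\star-v_a+D_a)+(f^\star-v_j+D_j)\le2(f^\star-v_a)+\rho+16\eps_{l'}\le16\eps_{l'} .
\]
The horizon can leave at most one extra query unpaired, at a loss of at most $2$. The final commitment is to $\min\C_{L+1}$. Both $\Reg(T)$ and $\Vio_+(T)$ are therefore at most $16\sum_l\eps_ln_l+4\eps T+2$. Apply Lemma~\ref{lem:count}(iii).
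\end{proof}

\section{Proofs for Mat\'ern Kernels}\label{app:lower}

We use the following standard facts~\cite[Ch.~10]{wendland}. On $\mathbb R^d$, the Mat\'ern RKHS is the Sobolev space $H^s$ with $s=\nu+d/2$, and the two norms are equivalent. Restricting a function to $\X$ does not increase its RKHS norm. By Fourier scaling, it follows that a smooth compactly supported $\psi$ satisfies
\begin{equation}\label{eq:bump}
\|\psi((\cdot-u)/w)\|\le C_\psi\,w^{-\nu}\qquad\text{for all }u\in\mathbb R^d\text{ and }0<w\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The instances.} Write $x^{(1)}$ for the first coordinate of $x$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$. Let $q\ge1$ be an integer, to be chosen later. Partition $[\frac12,1]^d$ into $q^d$ cubic cells of side $w=1/(2q)$, with centers $u_i$. Grouped by first coordinate, the cells form $q$ \emph{slabs} of $p=q^{d-1}$ cells each. We order the slabs by this coordinate.

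Let $\Delta=c_0q^{-\nu}$. All instances have the objective $f(x)=\kappa x^{(1)}$. Instance $0$ and instance $i\in[q^d]$ have the constraints
\[
g^{0}(x)=\Delta-\kappa\psi(2x),\qquad
g^{i}(x)=g^{0}(x)-2\Delta\,\psi\big((x-u_i)/w\big).
\]
Affine functions on $\X$ are restrictions of smooth compactly supported functions, so they have finite norm. By \eqref{eq:bump}, we can choose constants $\kappa>0$ and $0<c_0\le\min\{\kappa/2,1/12\}$ so that all these functions have norm at most $1$, for every $q$.

In every instance, the origin is feasible with margin $\kappa/2$. In instance $0$, every point with $x^{(1)}\ge\frac14$ has violation $\Delta$. In instance $i$, the center $u_i$ is feasible, so $f^\star\ge\kappa u_i^{(1)}\ge\kappa/2$.

Fix a learner with at most $M$ batches, and let $\PP_i$ be the law of its run on instance $i$. Let $A$ be the event that at least $T/2$ queries have $x^{(1)}<\frac14$. If $\PP_0(A)<\frac12$, the expected loss on instance $0$ is at least $\Delta T/4$. For each of our two choices of $q$, we show that if $\PP_0(A)\ge\frac12$, then some other instance has expected loss $\Omega(\Delta T)$.

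\emph{Change of measure.} Let $n=\lceil1/(64\Delta^2)\rceil$, so that $n\ge2q^{2\nu}$. Let $\tau_i$ be the first batch by the end of which cell $i$ has received $n$ queries, with $\tau_i=\infty$ if there is none. Let $H_i$ be the transcript up to and including the \emph{choice} of batch $\tau_i$, but without the observations of that batch. If $\tau_i=\infty$, let $H_i$ be the whole transcript.

Then $H_i$ contains at most $n-1$ observations from cell $i$. Instances $0$ and $i$ differ only in that cell, and by at most $2\Delta$. By the chain rule, the relative entropy between the two laws of $H_i$ is at most $(n-1)(2\Delta)^2/2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Suppose that each event $E_i$ is determined by $H_i$, and that on $A$ at least half of the $q^d$ events $E_i$ occur. Then the average of $\PP_0(E_i)$ is at least $1/4$, and therefore
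\begin{equation}\label{eq:transfer}
\PP_i(E_i)\ge1/8\quad\text{for some }i .
\end{equation}

\emph{The term $Te_0$.} Take $q=\lceil T^{1/(2\nu+d)}\rceil$, so that $nq^d\ge2T$. At most $T/n\le q^d/2$ cells have $\tau_i<\infty$. Hence \eqref{eq:transfer} applies to $E_i=A\cap\{\tau_i=\infty\}$. On $A$, the loss in instance $i$ is at least $(T/2)(\kappa/4)\ge\Delta T/4$. This proves a lower bound of order $\Delta T$, which is of order $Te_0$.

\emph{The batch term.} Take $q=\lceil\max\{4M,(M^2T)^{1/(3\nu+d)}\}\rceil$ and $r=\lfloor q/(4M)\rfloor$. Then $r\ge1$ and $r\ge q/(8M)$. Let $B_i$ be the event that $\tau_i<\infty$ and that at least $rp$ cells $j$ with $\tau_j\le\tau_i$ lie $r$ or more slabs below cell $i$. Put
\[
E_i=\big(A\cap\{\tau_i=\infty\}\big)\cup B_i .
\]
This event is determined by $H_i$.

We show that on $A$ at least half of the events $E_i$ occur. All cells with $\tau_i=\infty$ qualify. For each batch $b$, sort the cells with $\tau_i=b$ from the lowest slab to the highest. Take a cell $i$ that comes after the first $2rp$ in this order, and a cell $j$ among the first $rp$. There are more than $rp$ cells from $j$ to $i$ in the order, while $r$ slabs hold only $rp$ cells. Hence $j$ lies at least $r$ slabs below $i$, and $B_i$ occurs. So $E_i$ fails for at most $2rpM\le q^d/2$ cells, and \eqref{eq:transfer} applies.

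It remains to bound the loss in instance $i$ on $E_i$. On $A$, it is at least $\Delta T/4$ as before. On $B_i$, at least $rpn$ queries have first coordinate at most $u_i^{(1)}-(r-\frac12)w\le u_i^{(1)}-rw/2$. Their total loss is at least
\[
rpn\cdot\frac{\kappa rw}{2}
=\frac{\kappa\,nq^d}{4}\Big(\frac rq\Big)^2
\ge\frac{\kappa\,q^{2\nu+d}}{128M^2}
\ge\frac{\kappa}{128}\,Tq^{-\nu},
\]
where the last step uses $q^{3\nu+d}\ge M^2T$. This proves a lower bound of order $Tq^{-\nu}$, which is of order $T\min\{e_1,M^{-\nu}\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:matern}}

\begin{proof}
Take $\delta=1/T$, so that the failure event contributes at most $2$ to the expected loss. We have $\beta=\Olog(1)$. Lemma~\ref{lem:gain} gives, for $\eps\ge1/T$,
\[
\beta\sqrt{\gamma_TT}=\Olog(Te_0),\qquad
N(\eps)=\Olog(\eps^{-2-d/\nu}),\qquad
\gamma_{N(\eps)}=\Olog(\eps^{-d/\nu}).
\]
Below, $\eps$ is rounded up to a power of two that is at least $1/T$. Whenever a choice exceeds $1/2$, the trivial bound $2T$ gives the claim.

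\sieve{} uses at most $M$ batches for some $\eps=\Olog(M^{-\nu/d})$. If $M\ge2\log_2T+2$, then \sbatch{} uses at most $M$ batches as soon as $N(\eps)/(\eps T)\le(M/(14\log_2T))^2$. This holds for some $\eps=\Olog(e_1)$.

If $M<2\log_2T+2$, we use two batches. We run level $L$ alone with $\C_L=[J]$, and commit to the first claim that passes. The proofs of Lemmas~\ref{lem:good}, \ref{lem:opt}(i),(iii) and~\ref{lem:count}(i) apply to this single level. The loss is thus at most $2N(\eps)+4\eps T$. With $\eps=T^{-\nu/(3\nu+d)}$, this is $\Olog(Te_1)$, because $M$ is logarithmic in $T$. The upper bound follows.

For the three items, note that $e_1$ is a weighted geometric mean of $e_0$ and $M^{-2}$:
\[
e_1=e_0^{\frac{2\nu+d}{3\nu+d}}\,(M^{-2})^{\frac{\nu}{3\nu+d}} .
\]
For $M=T$, this gives $e_1\le e_0$ and hence item~1. For polylogarithmic $M$, both bounds equal $T^{1-\nu/(3\nu+d)}$ up to logarithmic factors, which is item~2. For $d=1$, the two bounds have the same form. For $\nu\le2$, either $e_1\le e_0$ or $e_0<e_1\le M^{-2}\le M^{-\nu}$. In both cases the lower bound is of order $T(e_0+e_1)$, which proves item~3.
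\end{proof}

\section{Useful Lemmas}

The lemmas in this section are known, and we include short proofs. For query points $u_1,\dots,u_n$, let $V=I+\sum_i\phi(u_i)\otimes\phi(u_i)$. Then
\[
\sigma^2(z)=\langle\phi(z),V^{-1}\phi(z)\rangle,\qquad
\widehat h=V^{-1}\sum_iy_i\phi(u_i),\qquad
\det V=\det(I+\K).
\]

\begin{lemma}[Fixed design; see~\cite{valko,vakilisimple}]\label{lem:fixed}
Let $u_1,\dots,u_n$ and $z$ be fixed, and let $\|h\|\le1$. Let $y_i=h(u_i)+\xi_i$, where the $\xi_i$ are independent, centered and $R$-sub-Gaussian. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
|\widehat h(z)-h(z)|\le(1+R\sqrt{2t})\,\sigma(z).
\]
\end{lemma}

\begin{proof}
Put $\theta=V^{-1}\phi(z)$. Then
\[
\widehat h(z)-h(z)=-\langle\theta,h\rangle+\sum_i\langle\theta,\phi(u_i)\rangle\xi_i,
\qquad
\|\theta\|^2+\sum_i\langle\theta,\phi(u_i)\rangle^2=\langle\theta,V\theta\rangle=\sigma^2(z).
\]
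The first term of the error is therefore at most $\sigma(z)$ in absolute value, and the second is $R\sigma(z)$-sub-Gaussian.
\end{proof}

\begin{lemma}[Determinants; see~\cite{srinivas,abbasi}]\label{lem:det}
Adding $r$ queries at $z$ multiplies $\det(I+\K)$ by $1+r\sigma^2(z)$, and divides $\sigma^2(z)$ by the same factor. The sequence $\gamma_n$ is nondecreasing and subadditive.
\end{lemma}

\begin{proof}
The queries add $r\,\phi(z)\otimes\phi(z)$ to $V$. The first statement follows from the matrix determinant lemma and the Sherman--Morrison formula, and it implies monotonicity. Subadditivity is Fischer's inequality applied to a partition of $I+\K$ into two diagonal blocks.
\end{proof}

\begin{lemma}[Mat\'ern information gain; see~\cite{vakiligain}]\label{lem:gain}
For a Mat\'ern kernel on $[0,1]^d$, we have $\gamma_n\le Cn^{d/(2\nu+d)}\log(1+n)$.
\end{lemma}

\begin{proof}
We work in the RKHS on $\mathbb R^d$. Fix a smooth $\chi$ that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$. For $h\in H^s$, the Fourier coefficients $\alpha_j$ of $\chi h$ on $(-1,2)^d$ satisfy $\sum_{j\in\mathbb Z^d}(1+|j|^2)^s|\alpha_j|^2\le C\|h\|^2$.

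Let $U$ be the subspace on which $\alpha_j=0$ for all $|j|_\infty\le Q$. Its codimension is at most $(2Q+1)^d$. For $h\in U$ and $x\in[0,1]^d$, the Cauchy--Schwarz inequality gives $|h(x)|\le CQ^{-\nu}\|h\|$. The projection of $\phi(x)$ onto $U$ thus has norm at most $CQ^{-\nu}$.

Hence $\K=\K_1+\K_2$ with both terms positive semidefinite, where $\K_1$ has rank at most $(2Q+1)^d$ and trace at most $n$, and $\operatorname{tr}\K_2\le CnQ^{-2\nu}$. By concavity of $\log\det$,
\[
\log\det(I+\K)\le\log\det(I+\K_1)+\operatorname{tr}\K_2\le(2Q+1)^d\log(1+n)+CnQ^{-2\nu}.
\]
Take $Q=\lceil n^{1/(2\nu+d)}\rceil$.
\end{proof}

\end{document}
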